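\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{^{\intercal}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\Sh}{\hat{\mathcal{S}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}

\title{The Least Conservative Data-Driven Moment-Based\\ Distributionally Robust Chance Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear chance constraint that must hold for all distributions with a given mean and covariance is a second-order cone constraint; however, it has to be tightened when the moments are estimated from $N$ samples.
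For bounded supports, Comden, Zamzam, and Bernstein gave a tightening that needs no confidence parameter.
Its worst-case size is of order $(\ln N/N)^{1/4}$, and its guarantee covers a decision fixed before the samples are drawn.
This work determines the smallest tightening that protects all feasible decisions at once, including the one an optimizer returns.
For every compact convex support of dimension at least two and every risk level, the answer is $(1+o(1))\sqrt{2\ln N/N}$ times the radius of the support, added to the standard deviation.
A second-order cone constraint attains this value, and no method, moment-based or not, can improve the constant.
We also determine the answer up to universal factors for every sample size and every compact support that is not contained in a line, at risk levels up to $1/2$, and we evaluate it for ellipsoids, boxes, and simplices.
\end{abstract}

\section{Introduction}

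A chance constraint limits the probability that a decision violates an uncertain requirement.
When only the mean and covariance of the uncertainty are trusted, the limit can be imposed on every distribution with these moments, and the result is a single convex constraint \cite{EOO,CE}.
This is attractive when decisions are made repeatedly, because two moments are cheap to update and the optimization problem does not grow with the data.
In practice the moments are estimates, so a safety margin has to be added.
A margin that is too small voids the guarantee, and one that is too large discards good decisions.
We ask how large it needs to be.

\subsection{Data-Driven Chance-Constrained Optimization}

The usual approach surrounds the sample moments with a confidence region \cite{CE,DY,BGK}, and the constraint then holds at a confidence level chosen by the practitioner.
The Gelbrich ambiguity set of \cite{NSFK} leads in this way to a margin proportional to the Euclidean norm of the decision, of order $N^{-1/2}$ for a sub-Gaussian distribution at a fixed confidence level.
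For one bounded random variable, an additive $N^{-1/2}$ correction of the standard deviation is given in \cite{MP}.
The additive shape of our margins is thus not new.

Other methods have no confidence parameter, and instead bound the probability of violation on average over the samples.
The sample Chebyshev inequalities of \cite{SYM,PO} do so for a fixed scalar variable.
The multivariate inequality of \cite{SVG} covers all directions, but it loses a dimensional factor that does not vanish with more data.
These results concern the sampling distribution, not all distributions with its moments.
The authors of \cite{LQ} use held-out data to validate a path of solutions, which avoids certifying a whole feasible set.

The closest work is that of Comden, Zamzam, and Bernstein \cite{CZB}.
Their main result (Theorem~2 and Corollary~5 there) is a convex constraint, built from the sample moments and a bound on the support, that has no confidence parameter and converges to the constraint with the true moments.
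We adopt their setting, their radius function, and their idea of charging the estimation error to the risk budget.
We know of no earlier lower bound on the margin that this type of guarantee requires.

\subsection{Conservativeness of Moment-Based Methods}

Two features of \cite{CZB} leave room for improvement.
First, the proof fixes the decision before sampling, whereas an optimizer chooses it afterward.
Section~\ref{sec:example} shows that a decision chosen afterward can be feasible and yet be violated with probability close to one.
Second, the margin is added to the variance, so it is large in directions of small variance, which are the directions a risk-averse optimizer favors.

Table~\ref{tab} compares the methods by their \emph{gap}, defined in Section~\ref{sec:drcc}.
It is the amount of extra standard deviation, in units of the radius of the support, that a decision must be able to absorb to be sure of acceptance.

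\begin{table}[h]
\centering
\caption{Expected gap as $N\to\infty$ for a fixed convex support of dimension at least two.}\label{tab}
\medskip
\small
\begin{tabular}{|l||c|c|c|}
\hline
\textbf{Method} & Protects & Worst distribution & Nonsingular covariance\\
\hline\hline
\cite{CZB}, Corollary 5 & a fixed decision & $\Omega\big((\ln N/N)^{1/4}\big)$ & $\Omega\big(\sqrt{\ln N/N}\big)$\\
\hline
Theorem \ref{thm:safe} & all decisions & $O\big(\sqrt{\ln N/N}\big)$ & $O\big(1/\sqrt N\big)$\\
\hline
Theorem \ref{thm:sharp} & all decisions & $(1+o(1))\sqrt{2\ln N/N}$ & $O\big(\sqrt{\ln N/N}\big)$\\
\hline\hline
Any method & all decisions & $\ge(1-o(1))\sqrt{2\ln N/N}$ & \\
\hline
\end{tabular}
\end{table}

\subsection{Contributions}

\begin{enumerate}
\item We give an explicit convex constraint that uses the same sample moments and radius as \cite{CZB} and protects every feasible decision at every sample size (Theorem~\ref{thm:safe}). For large $N$, its feasible set contains that of \cite{CZB} (Corollary~\ref{cor:contain}).
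\item We prove that its worst-case gap is the smallest possible among all methods, up to a universal factor. This holds for every compact support not contained in a line, every $N\ge2$, and every risk level up to $1/2$ (Theorem~\ref{thm:order}).
\item We find the exact asymptotic value of the smallest gap for convex supports. It depends on neither the support nor the risk level (Theorem~\ref{thm:sharp}).
\item We give the order of the smallest gap, jointly in the dimension and the sample size, for ellipsoids, boxes, and simplices (Corollary~\ref{cor:supports}).
\end{enumerate}

\section{Distributionally Robust Chance Constraints}\label{sec:drcc}

Let $\ba\in\R^n$ have an unknown distribution $P$ on a known compact set $\Sh$ with at least two points.
A decision is a pair $(\bx,b)\in\R^n\times\R$, and it is violated if $\ba\T\bx>b$.
Setting $b=0$ gives the form used in \cite{CZB}.
Conversely, $b$ can be absorbed into that form through a constant coordinate of $\ba$.
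Let $\bmu_P$ and $\boldsymbol{\Sigma}_P$ be the mean and covariance of $P$.
For a risk level $\alpha\in(0,1)$, put
\[
k:=\sqrt{\frac{1-\alpha}{\alpha}},\qquad
\sigma_P(\bx):=\sqrt{\bx\T\boldsymbol{\Sigma}_P\bx},\qquad
r(\bx):=\frac12\max_{\ba,\ba'\in\Sh}(\ba-\ba')\T\bx .
\]
Note that $\sigma_P(\bx)\le r(\bx)$.
Let $W_P(\bx,b)$ be the supremum of the probability of violation over all distributions on $\R^n$ with the same mean and covariance as $P$.
The distributionally robust chance constraint is $W_P(\bx,b)\le\alpha$.

\begin{lemma}[{\cite[Theorem 1]{EOO}, \cite[Theorem 3.1]{CE}}]\label{lem:cantelli}
For each $\alpha\in(0,1)$, $W_P(\bx,b)\le\alpha$ holds if and only if $\bmu_P\T\bx+k\sigma_P(\bx)\le b$.
\end{lemma}

Using the lemma at all levels shows that, if $\sigma_P(\bx)>0$ and $b=\bmu_P\T\bx+k(1+u)\sigma_P(\bx)$, then
\begin{equation}\label{eq:w}
W_P(\bx,b)=w(u):=\frac{\alpha}{\alpha+(1-\alpha)(1+u)_+^2}.
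\end{equation}

Let $\ba_1,\dots,\ba_N$ be independent samples from $P$, with empirical distribution $P_N$.
Write $\hat\bmu:=\bmu_{P_N}$ and $\hat\sigma:=\sigma_{P_N}$.
A \emph{method} is any rule, possibly randomized, that maps the samples to a set $\cD$ of accepted decisions, such that the quantities considered below are measurable.
We call it \emph{safe} if
\begin{equation}\label{eq:safe}
\E_P\sup_{(\bx,b)\in\cD}W_P(\bx,b)\le\alpha\qquad\text{for every $P$ on }\Sh,
\end{equation}
where an empty supremum is zero.
For a safe method, the overall probability of violation is at most $\alpha$ however a decision is selected from $\cD$.
This remains true if $P$ is then replaced by any distribution with the same two moments.

The \emph{gap} of $\cD$ at $P$ is
\[
G_P:=\inf\Big\{\rho\ge0:\ \bmu_P\T\bx+k\big(\sigma_P(\bx)+\rho\,r(\bx)\big)\le b\ \text{ implies }\ (\bx,b)\in\cD\Big\}.
\]
Our object of study is the least conservativeness that safety allows:
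\[
R_N:=\inf_{\text{safe methods}}\ \sup_{P\text{ on }\Sh}\ \E_PG_P .
\]

In this notation, the constraint of \cite{CZB} is
\begin{equation}\label{eq:czb}
\hat\bmu\T\bx+\phi_Nr(\bx)+\kappa_Nk\sqrt{\hat\sigma(\bx)^2+2\phi_Nr(\bx)^2}\le b .
\end{equation}
Here $1\le\kappa_N\to1$, and either $\phi_N=N^{1/p-1/2}$ with $p>2$ fixed (their Theorem~2) or $\phi_N\sim\sqrt{\ln N/N}$ (their Corollary~5).
Their proof gives $\E_P[W_P(\bx,b)\mathbf 1\{(\bx,b)\in\cD\}]\le\alpha$ for each fixed decision, which is implied by \eqref{eq:safe}.
At a point mass, the gap of \eqref{eq:czb} is $\phi_N/k+\kappa_N\sqrt{2\phi_N}$.

\section{Data-Driven Guarantees}

The shape of the support enters through one number.
Let $\cF$ be the set of affine functions $f$ on $\R^n$ with $|f|\le1$ on $\Sh$.
With independent uniform signs $\varepsilon_i$, and with $0/0:=0$, define
\begin{equation}\label{eq:gamma}
\Gamma_N:=\sup_{\ba_i,\ba_i'\in\Sh}\E_\varepsilon U,\qquad
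U:=\sup_{f\in\cF}\frac{\big|\sum_{i=1}^N\varepsilon_i\big(f(\ba_i)^2-f(\ba_i')^2\big)\big|}{\sqrt{\sum_{i=1}^N\big(f(\ba_i)^2+f(\ba_i')^2\big)}} .
\end{equation}
Proposition~\ref{prop:gamma} shows that $\Gamma_N\le28\sqrt{n+1}$ for every support, and that the dependence on $n$ is only logarithmic for ellipsoids and boxes.

\subsection{General Guarantees}

We replace the distributionally robust chance constraint with
\begin{subequations}\label{eq:new}
\begin{align}
\hat\bmu\T\bx+k\big(y_1+y_2\,h(y_1/y_2)\big)&\le b,\\
\hat\sigma(\bx)&\le y_1,\\
r(\bx)&\le y_2 .
\end{align}
\end{subequations}
The auxiliary vector $\mathbf y$ ranges over the convex cone $\{0<y_1\le y_2\}\cup\{\mathbf 0\}$, and $y_2h(y_1/y_2)$ is read as zero at the origin.

\begin{theorem}\label{thm:safe}
Let $\alpha\in(0,1)$, $N\ge1$, and $\gamma\ge\Gamma_N$. Define
\[
\lambda:=\frac{2+1/k}{\sqrt{1-\alpha}},\qquad
h(s):=\frac{\lambda}{\sqrt N}\Big(\gamma+4+3\sqrt{\ln(e/s)}\Big),\quad 0<s\le1 .
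\]
Then the constraints \eqref{eq:new} are convex and safe. Moreover, for every $P$ on $\Sh$,
\[
\E_PG_P\le\frac{3\lambda}{\sqrt N}\Big(\gamma+4+\sqrt{\ln(e/\underline s)}\Big),\qquad
\underline s:=\max\Big\{N^{-1/2},\inf_{r(\bx)=1}\sigma_P(\bx)\Big\}.
\]
\end{theorem}

For $\alpha\le1/2$ we have $\lambda\le3\sqrt2$.
The proof rests on two lemmas about
\[
\Delta:=\sup_{f\in\cF}\big|\|f\|_{P_N}-\|f\|_P\big|,\qquad\text{where }\|f\|_P:=(\E_Pf(\ba)^2)^{1/2}.
\]
Deviations of this square-root type are familiar from relative-deviation and optimistic bounds in learning theory \cite{Vap,SST}, and Lemma~\ref{lem:tail} uses the symmetrization of that theory.

\begin{lemma}\label{lem:plugin}
For all $\bx$,
\[
|\hat\sigma(\bx)-\sigma_P(\bx)|\le2\Delta\,r(\bx),\qquad
\big|k^{-1}(\hat\bmu-\bmu_P)\T\bx+\hat\sigma(\bx)-\sigma_P(\bx)\big|\le\lambda\Delta\,r(\bx).
\]
\end{lemma}

\begin{lemma}\label{lem:tail}
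For all $t\ge0$, $\Pr\big(\sqrt N\Delta>\Gamma_N+1+3t\big)\le e^{-t^2}$.
\end{lemma}

The proof of the theorem does not select a confidence level.
A sample with small $\Delta$ leaves part of the risk budget unused, and a sample with large $\Delta$ overspends it.
At relative standard deviation $s$, the overspending is amplified by $1/s$, and the term $\sqrt{\ln(e/s)}$ offsets this.
See Appendix~\ref{app:lemmas} for the lemmas and Appendix~\ref{app:safe} for the theorem.

Although the guarantee is stronger than that of \cite{CZB}, the constraint is eventually less restrictive.

\begin{corollary}\label{cor:contain}
Fix $n$ and $\alpha$, and let $\gamma=28\sqrt{n+1}$.
For all sufficiently large $N$ and every sample, each decision that satisfies \eqref{eq:czb} also satisfies \eqref{eq:new}.
The ratio of the two margins tends to zero, uniformly over samples and decisions with $r(\bx)>0$.
\end{corollary}

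\begin{proof}
The constraints agree if $r(\bx)=0$.
Otherwise scale so that $r(\bx)=1$, put $s=\hat\sigma(\bx)$, and measure margins above $\hat\bmu\T\bx+ks$ in units of $k$.
The margin of \eqref{eq:czb} is at least $\sqrt{s^2+2\phi_N}-s\ge\phi_N/(s+\sqrt{\phi_N})$.
With $y_1=\max\{s,N^{-1/2}\}$ and $y_2=1$, that of \eqref{eq:new} is at most $C\sqrt{\ln(e/y_1)/N}$, where $C=C(n,\alpha)$.
The ratio is therefore at most $2C/(\sqrt N\phi_N)$ if $s\ge\sqrt{\phi_N}$, and at most $2C\sqrt{\ln(eN)/(N\phi_N)}$ otherwise.
Both tend to zero because $\sqrt N\phi_N\to\infty$.
\end{proof}

\begin{remark}
If $\bx$ is fixed in advance, as in the proof in \cite{CZB}, the theorem can be applied to the scalar $\ba\T\bx$ with $\gamma=40$.
The improvement in Corollary~\ref{cor:contain} is then uniform in the dimension.
\end{remark}

\subsection{The Smallest Possible Margin}

The next theorem shows that keeping only two moments and insisting on convexity cost no more than a universal factor.

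\begin{theorem}\label{thm:order}
There are universal constants $c,C>0$ such that, for every compact $\Sh\subset\R^n$ not contained in a line, every $\alpha\in(0,1/2]$, and every $N\ge2$,
\[
c\,\frac{\Gamma_N+\sqrt{\ln N}}{\sqrt N}\le R_N\le C\,\frac{\Gamma_N+\sqrt{\ln N}}{\sqrt N}.
\]
The upper bound is attained by \eqref{eq:new} with $\gamma=\Gamma_N$.
\end{theorem}

For a fixed support the logarithmic term dominates, and its coefficient can be found exactly.

\begin{theorem}\label{thm:sharp}
Let $\alpha\in(0,1)$ and $\eta>0$. For all $N\ge N_0(n,\alpha,\eta)$, the convex constraint
\begin{equation}\label{eq:soc}
\hat\bmu\T\bx+k\Big(\hat\sigma(\bx)+(1+\eta)\sqrt{\tfrac{2\ln N}{N}}\;r(\bx)\Big)\le b
\end{equation}
is safe, and its expected gap is at most $(1+\eta)\sqrt{2\ln N/N}+O(N^{-1/2})$, uniformly in $P$.
If $\Sh$ is convex and not contained in a line, then
\[
\lim_{N\to\infty}R_N\sqrt{\frac{N}{\ln N}}=\sqrt2 .
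\]
\end{theorem}

Constraint \eqref{eq:soc} consists of one second-order cone constraint and the epigraph of $r$.

The difficulty in the lower bounds is that \eqref{eq:safe} is only an average, so a safe method may accept bad decisions for some samples.
The following lemma shows that a method with a small gap has little budget left for this.
Put $s_P:=\max_{r(\bx)=1}\sigma_P(\bx)$, and define the \emph{deficit} of $\cD$ by
\[
\nu_P:=\sup\big\{t\in[0,1]:\ b\le\bmu_P\T\bx+k(1-t)\sigma_P(\bx)\text{ for some }(\bx,b)\in\cD\text{ with }\sigma_P(\bx)>0\big\}.
\]

\begin{lemma}\label{lem:deficit}
\emph{(a)} Every safe method satisfies $(1-\alpha)\,s_P\,\E_P\nu_P\le2\,\E_PG_P$ for all $P$ on $\Sh$.

\emph{(b)} For every set $\cD$, all $P,Q$ on $\Sh$, and all $\bx$ with $r(\bx)=1$,
\[
\sigma_Q(\bx)\,\nu_Q\ge\sigma_Q(\bx)-\sigma_P(\bx)-G_P .
\]
\end{lemma}

This explains the constant.
By part (a), a method with a gap near $N^{-1/2}$ can make a substantial error only with probability near $N^{-1/2}$.
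An atom of mass $p=\ln N/(2N)$ is missed with about that probability, and it can raise a standard deviation from $0$ to about $2\sqrt p\,r(\bx)=\sqrt{2\ln N/N}\,r(\bx)$.
See Appendices~\ref{app:order} and~\ref{app:sharp} for the proofs.

\section{Guarantees for Common Supports}

To use Theorem~\ref{thm:safe}, a practitioner needs an upper bound on $\Gamma_N$.

\begin{proposition}\label{prop:gamma}
\emph{(a)} For every compact $\Sh\subset\R^n$, $\Gamma_N\le\min\{\sqrt N,\,28\sqrt{n+1}\}$.

\emph{(b)} Let $\Theta=1$ if $\Sh$ is an ellipsoid, and $\Theta=\ln(2n+2)$ if it is a box. Then
\[
\Gamma_N\le210\sqrt{\Theta\ln\big(e+\min\{N,(n+1)^4\}/\Theta\big)} .
\]
\end{proposition}

Part (b) adapts tools from the study of restricted isometries, and Theorems~\ref{thm:safe}, \ref{thm:order}, and~\ref{thm:sharp} do not depend on it.
Its decomposition into level sets follows \cite{Bou,HR,BDJR}.
Entropic descent was used by Burstein, Iosevich, and Krause \cite{BIK} to reach the sharp logarithmic order in that problem at fixed distortion, and we claim no novelty for the descent step.
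We include a proof in Appendix~\ref{app:gamma} because we need the self-normalized form \eqref{eq:gamma}.

\begin{corollary}\label{cor:supports}
Let $n,N\ge2$ and $\alpha\le1/2$. For an $n$-dimensional support, up to universal factors,
\[
N R_N^2\asymp
\begin{cases}
\ln N&\text{for an ellipsoid},\\[2pt]
\min\Big\{N,\ \ln N+\ln n\cdot\ln\Big(e+\dfrac{\min\{n,N\}}{\ln n}\Big)\Big\}&\text{for a box},\\[8pt]
\ln N+\min\{n,N\}&\text{for a simplex}.
\end{cases}
\]
\end{corollary}

Thus a vanishing margin that is independent of the dimension exists for ellipsoids, but not for boxes or simplices.
See Appendix~\ref{app:supports} for the proof.

\section{Example: Betting against Unobserved Outcomes}\label{sec:example}

Suppose that a game has $n$ equally likely outcomes, and that a bettor loses $x_j$ if outcome $j$ occurs.
Then $\ba$ is uniform on the unit vectors, and we take $\Sh$ to be their convex hull.
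After watching $N$ games, the bettor sets $x_j=-1$ for the outcomes that occurred and $x_j=1$ for the others, with $b=0$.
This gives $\hat\bmu\T\bx=-1$, $\hat\sigma(\bx)=0$, and $r(\bx)\le1$.

Constraint \eqref{eq:czb} accepts this decision once $\phi_N+\kappa_Nk\sqrt{2\phi_N}\le1$, a condition that does not involve $n$.
Yet the probability of a loss is at least $1-N/n$.
Hence the guarantee of \cite{CZB} does not extend to decisions that depend on the samples.
By Corollary~\ref{cor:supports}, no safe method has a vanishing worst-case gap on this support unless $N/n\to\infty$, and \eqref{eq:new} has one whenever this holds.

\section{Conclusion}

We determined how much a moment-based distributionally robust chance constraint must be tightened when its moments are estimated and all feasible decisions are to be protected.
For a fixed convex support of dimension at least two, the smallest gap is asymptotic to $\sqrt{2\ln N/N}$.
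At finite sample sizes it is governed by $\Gamma_N$, and a convex constraint in the sample moments attains it up to a universal factor.
The finite-sample constants have not been optimized, and the sample size in Corollary~\ref{cor:contain} can be very large.
Also, the lower bounds concern methods that certify a whole feasible set.
Future work could reduce the constants and find the smallest margin when the objective function is known in advance.

\appendix

\section{Proofs of Lemmas \ref{lem:plugin} and \ref{lem:tail}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:plugin}]
Let $v=\ba\T\bx$. Since $1+k^2=1/\alpha$, the Cauchy--Schwarz inequality gives, for every $Q$ on $\Sh$,
\[
\bmu_Q\T\bx+k\sigma_Q(\bx)=\min_{c\in\R}\big\{c+\alpha^{-1/2}\|v-c\|_Q\big\}.
\]
The minimum is attained at $c=\bmu_Q\T\bx-\sigma_Q(\bx)/k$, for which $|v-c|\le(2+1/k)r(\bx)$ on $\Sh$.
Insert the minimizer for $P$ into the formula for $P_N$, and vice versa.
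The two minima differ by at most $\alpha^{-1/2}(2+1/k)\Delta r(\bx)=k\lambda\Delta r(\bx)$.
The same argument applied to $\sigma_Q(\bx)=\min_c\|v-c\|_Q$ gives the first inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tail}]
Let $A_f=\sum_if(\ba_i)^2$, and let $A_f'$ be the same sum over an independent sample.
Since $\operatorname{Var}A_f\le\E A_f$, we have $|\sqrt{\E A_f}-\E\sqrt{A_f}|\le\E|A_f-\E A_f|/\sqrt{\E A_f}\le1$.
With $\E'$ denoting the average over the second sample,
\[
\sqrt N\Delta\le1+\E'\sup_{f\in\cF}\Big|\sqrt{A_f}-\sqrt{A_f'}\Big|\le1+\E'\sup_{f\in\cF}\frac{|A_f-A_f'|}{\sqrt{A_f+A_f'}} .
\]
Swapping $\ba_i$ and $\ba_i'$ according to $\varepsilon_i$ shows that the last supremum has the distribution of $U$, evaluated at the two samples.

For fixed points, $U$ is a supremum of linear forms in $\varepsilon$.
Their coefficient vectors have Euclidean norm at most one, because $(p^2-q^2)^2\le p^2+q^2$ for $|p|,|q|\le1$.
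Such a supremum satisfies $\E e^{\theta(U-\E U)}\le e^{2\theta^2}$ for $\theta\ge0$ \cite[Theorem 6.7 and its proof]{BLM}.
By Jensen's inequality, $\E e^{\theta\sqrt N\Delta}\le e^{\theta(\Gamma_N+1)+2\theta^2}$.
Markov's inequality now bounds the probability in the lemma by $e^{-9t^2/8}$.
\end{proof}

\section{Proof of Theorem \ref{thm:safe}}\label{app:safe}

\paragraph{Convexity.}
With $L=\ln(e/s)\ge1$, the second derivative of $\sqrt{\ln(e/s)}$ is $(2L-1)/(4s^2L^{3/2})>0$.
So $h$ is convex, and so is its perspective $y_2h(y_1/y_2)$.
The functions $\hat\sigma$ and $r$ are seminorms.

\paragraph{Safety.}
Put $D=\lambda\Delta$ and $\beta=1/(1-\alpha)=1+k^{-2}$.
If a feasible point has $\mathbf y=\mathbf 0$, then $\ba\T\bx$ is a constant at most $b$ on $\Sh$, and $W_P(\bx,b)=0$.
Otherwise scale the point so that $y_2=1$ and $y_1=s\in(0,1]$.
Let $v=\ba\T\bx$ and $c=\hat\bmu\T\bx-s/k$.
Then $|v-c|\le2+1/k$ on $\Sh$, and $\|v-c\|_{P_N}\le\sqrt\beta\,s$. Therefore
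\[
\|v-c\|_P\le\frac{\beta s+D}{\sqrt\beta},\qquad b-c\ge k\big(\beta s+h(s)\big)>0 .
\]
The norm $\|v-c\|_P$ depends only on the mean and covariance of $P$.
Markov's inequality and $\beta k^2=1/\alpha$ thus give
\[
\sup_{(\bx,b)\in\cD}W_P(\bx,b)\le\alpha F(D),\qquad F(D):=\sup_{0<s\le1}\Big(\frac{\beta s+D}{\beta s+h(s)}\Big)^2 .
\]
It remains to prove that $\E F(D)\le1$.

Write $h_0=\lambda(\gamma+1)/\sqrt N$ and $\tau=3\lambda/\sqrt N$.
Then $h(s)=h_0+\tau(1+\sqrt{\ln(e/s)})\ge h_1$, where $h_1:=h_0+2\tau$.
Since $F$ is increasing, Lemma~\ref{lem:tail} allows us to assume that $D=h_0+\tau T$, where $T\ge0$ has density $2te^{-t^2}$.

If $T\le2$, the ratio in $F$ is at most $(\beta s+D)/(\beta s+h_1)\le(\beta+D)/(\beta+h_1)\le1$. Hence
\[
F(D)-1\le-\frac{\tau(2-T)}{\beta+h_1}.
\]

If $T>2$, only those $s$ with $h(s)<D$ matter, and they satisfy $1/s<e^{T^2-2T}$.
Write the ratio as $1+u$, so that $u=(D-h(s))/(\beta s+h(s))$. Then
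\[
u\le\frac{\tau(T-2)}{s(\beta+h_1)},\qquad 2+u\le1+\frac{D}{h_1}\le1+\frac T2 .
\]
Since $(1+u)^2-1=u(2+u)$, we obtain
\[
F(D)-1\le\frac{\tau}{\beta+h_1}\cdot\frac{T^2-4}{2}\,e^{T^2-2T}.
\]
Combining the two cases,
\[
\frac{\beta+h_1}{\tau}\big(\E F(D)-1\big)\le-\E(2-T)_++\int_2^\infty t(t^2-4)e^{-2t}\,dt\le-\Big(2-\frac{\sqrt\pi}2\Big)+\frac{31}{8}e^{-4}<0 .
\]

\paragraph{Gap.}
If $r(\bx)=0$, the choice $\mathbf y=\mathbf 0$ gives the exact constraint.
If $r(\bx)=1$, take $y_2=1$ and $y_1=\max\{\hat\sigma(\bx),\underline s\}\le1$.
By Lemma~\ref{lem:plugin} and $\lambda\ge2$,
\[
y_1\le\hat\sigma(\bx)+N^{-1/2}+D,\qquad
\hat\bmu\T\bx+k\hat\sigma(\bx)\le\bmu_P\T\bx+k\big(\sigma_P(\bx)+D\big).
\]
Thus $G_P\le2D+N^{-1/2}+h(\underline s)$.
Lemma~\ref{lem:tail} gives $\E D\le\lambda(\gamma+3.7)/\sqrt N$, and the stated bound follows. \qed

\section{Proofs of Lemma \ref{lem:deficit} and Theorem \ref{thm:order}}\label{app:order}

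\begin{proof}[Proof of Lemma \ref{lem:deficit}]
(a) We may assume that $s_P>0$ and $\E_PG_P<\infty$.
From \eqref{eq:w}, $w(-t)\ge\alpha(1+(1-\alpha)t)$ for $t\in[0,1]$, and $w(u)\ge\alpha(1-2u)$ for $u\ge0$.
We claim that
\[
\frac1\alpha\sup_{\cD}W_P\ge1+(1-\alpha)\nu_P-\frac{2G_P}{s_P}.
\]
If $\nu_P>0$, this follows from the first bound on $w$.
If $\nu_P=0$, take $\bx$ with $r(\bx)=1$ and $\sigma_P(\bx)=s_P$.
For every $\rho>G_P$, the decision $(\bx,\bmu_P\T\bx+k(s_P+\rho))$ lies in $\cD$, and the claim follows from the second bound.
Take expectations and use \eqref{eq:safe}.

(b) After changing the sign of $\bx$ if necessary, $\bmu_P\T\bx\le\bmu_Q\T\bx$.
For $\rho>G_P$, the set $\cD$ contains $(\bx,b)$ with
\[
b=\bmu_P\T\bx+k(\sigma_P(\bx)+\rho)\le\bmu_Q\T\bx+k(\sigma_P(\bx)+\rho).
\]
If $\sigma_P(\bx)+\rho<\sigma_Q(\bx)$, this shows that $\nu_Q\ge1-(\sigma_P(\bx)+\rho)/\sigma_Q(\bx)$.
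In either case $\sigma_Q(\bx)\nu_Q\ge\sigma_Q(\bx)-\sigma_P(\bx)-\rho$. Let $\rho$ decrease to $G_P$.
\end{proof}

The upper bound in Theorem~\ref{thm:order} follows from Theorem~\ref{thm:safe}.
For the lower bound, fix a safe method with $R:=\sup_P\E_PG_P<\infty$.
Also fix $\bx_0$ with $r(\bx_0)=1$, and points $\ba^\pm\in\Sh$ such that $\bz_0:=(\ba^+-\ba^-)/2$ satisfies $\bz_0\T\bx_0=1$.

\paragraph{Step 1: a hidden atom.}
Suppose that $r(\bx)=1$, $\sigma_P(\bx)=0$, and $s_P>0$.
Let $\ba^*\in\Sh$ satisfy $\ell:=|(\ba^*-\bmu_P)\T\bx|>0$, and put $Q=(1-p)P+p\delta_{\ba^*}$ with $p\in(0,1)$.
Then $\sigma_Q(\bx)=\ell\sqrt{p(1-p)}$ and $s_Q\ge\sqrt{1-p}\,s_P$.
Since $Q^N\ge(1-p)^NP^N$, we have $\E_Q\nu_Q\ge(1-p)^N\E_P\nu_Q$.
The two parts of Lemma~\ref{lem:deficit} give, for every $\alpha\in(0,1)$,
\begin{equation}\label{eq:atom}
(1-p)^N\Big(1-\frac{R}{\ell\sqrt{p(1-p)}}\Big)\le\frac{2R}{(1-\alpha)\sqrt{1-p}\;s_P}.
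\end{equation}

Take $P$ uniform on $\{\ba^+,\ba^-\}$, so that $s_P=1$.
As $\Sh$ is not contained in a line, there is $\bx\perp\bz_0$ with $r(\bx)=1$, and there is then $\ba^*\in\Sh$ with $\ell\ge1$.
Let $p=\ln N/(4N)\le1/10$, for which $(1-p)^N\ge N^{-1/3}$.
By \eqref{eq:atom} and $\alpha\le1/2$, either $R\ge\frac12\sqrt{p(1-p)}$ or $R\ge N^{-1/3}/10$.
In both cases $R\ge c\sqrt{\ln N/N}$.

\paragraph{Step 2: distributions that share a sample.}
Let $P$ and $Q$ be random distributions on $\Sh$ that take finitely many values.
Say that they \emph{share a sample} if there is a random $N$-tuple whose conditional law is $P^N$ given $P$, and $Q^N$ given $Q$.
Run the method on this tuple.
Lemma~\ref{lem:deficit}(b) gives $\sigma_Q(\bx)-\sigma_P(\bx)\le s_Q\nu_Q+G_P$ whenever $r(\bx)\le1$.
By part (a), the right side has mean at most $5R$.
Exchanging $P$ and $Q$, we get
\begin{equation}\label{eq:share}
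\E\,d(P,Q)\le10R,\qquad d(P,Q):=\sup_{r(\bx)\le1}|\sigma_P(\bx)-\sigma_Q(\bx)| .
\end{equation}

\paragraph{Step 3: means.}
On the span of $\Sh-\Sh$, let $\|\bu\|_*=\max_{r(\bx)\le1}\bu\T\bx$. We first show that
\begin{equation}\label{eq:polar}
\|\bu\|_*\le5\sup_{r(\bx)\le1}|(\bz_0\T\bx)(\bu\T\bx)| .
\end{equation}
Assume that $\|\bu\|_*=1=\bu\T\bx_1$ with $r(\bx_1)\le1$, and put $p=\bz_0\T\bx_1$ and $q=\bu\T\bx_0$.
At $\bx_1$, $\bx_0$, and $(\bx_0\pm\bx_1)/2$, the product has absolute values $|p|$, $|q|$, and $|(1\pm p)(1\pm q)|/4$.
If $|p|,|q|<1/5$, the last two have average $(1+pq)/4>1/5$. This proves \eqref{eq:polar}.

Let $P^\pm=\frac12P+\frac12\delta_{\ba^\pm}$, and define $Q^\pm$ likewise.
If $P$ and $Q$ share a sample, then so do $P^\pm$ and $Q^\pm$: replace each observation independently by $\ba^\pm$ with probability $1/2$.
From $\sigma_{P^\pm}(\bx)^2=\frac12\sigma_P(\bx)^2+\frac14((\bmu_P-\ba^\pm)\T\bx)^2$ we get
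\[
(\bz_0\T\bx)\big((\bmu_P-\bmu_Q)\T\bx\big)=\big(\sigma_{P^-}(\bx)^2-\sigma_{Q^-}(\bx)^2\big)-\big(\sigma_{P^+}(\bx)^2-\sigma_{Q^+}(\bx)^2\big).
\]
All these standard deviations are at most one if $r(\bx)\le1$.
So \eqref{eq:polar} gives $\|\bmu_P-\bmu_Q\|_*\le10\,d(P^+,Q^+)+10\,d(P^-,Q^-)$.

The linear part $\bx$ of any $f\in\cF$ has $r(\bx)\le1$, and $\|f\|_P$ is the Euclidean norm of $(\sigma_P(\bx),\E_Pf)$.
Together with \eqref{eq:share}, this yields
\begin{equation}\label{eq:share2}
\E\sup_{f\in\cF}\big|\|f\|_P-\|f\|_Q\big|\le\E\,d(P,Q)+\E\|\bmu_P-\bmu_Q\|_*\le210R .
\end{equation}

\paragraph{Step 4: the hard family.}
We use a hypercube of distributions, as in Assouad's method \cite[Chapter 2]{Tsy}.
Fix points $\ba_i,\ba_i'$ as in \eqref{eq:gamma}.
To sample from $P_\varepsilon$, draw a uniform index $i\le N$, and return $\ba_i$ if $\varepsilon_i=1$ and $\ba_i'$ otherwise.
Take $\varepsilon$ uniform and draw $N$ samples.
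Let $I$ be the set of indices never drawn, and obtain $\varepsilon'$ from $\varepsilon$ by flipping the signs in $I$.

The vector $\varepsilon'$ is uniform and independent of the drawn indices, and it produces the same observations.
So $P_\varepsilon$ and $P_{\varepsilon'}$ share a sample. Moreover,
\[
\big|\|f\|_{P_\varepsilon}-\|f\|_{P_{\varepsilon'}}\big|\ge\frac{\big|\sum_{i\in I}\varepsilon_i(f(\ba_i)^2-f(\ba_i')^2)\big|}{2\sqrt N\sqrt{\sum_{i\le N}(f(\ba_i)^2+f(\ba_i')^2)}} .
\]
The set $I$ is independent of $\varepsilon$, and it contains each index with the same probability $(1-1/N)^N\ge1/4$.
By Jensen's inequality in $I$, the expected supremum over $f$ is at least $\E U/(8\sqrt N)$.
Now \eqref{eq:share2} gives $\Gamma_N\le1680R\sqrt N$.
With Step~1, this proves the theorem. \qed

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

The upper bound needs a version of Lemma~\ref{lem:tail} with the correct exponent.

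\begin{lemma}\label{lem:net}
For $t,\xi\in(0,1]$,
\[
\Pr\big(\Delta>(1+\xi)t\big)\le2\big(2+\log_2(1/t)\big)\big(390/\xi^2\big)^{n+1}e^{-Nt^2}.
\]
\end{lemma}

\begin{proof}
For the average of $N$ independent copies of a $[0,1]$-valued variable with mean $m$, the Chernoff bound at level $y$, on either side of $m$, is $\exp(-N(y\ln(y/m)-y+m))$.
Also, $y\ln(y/m)-y+m\ge(\sqrt y-\sqrt m)^2$.
Hence, for each fixed $g\in\cF$,
\begin{equation}\label{eq:point}
\big|\|g\|_{P_N}-\|g\|_P\big|\le t
\end{equation}
fails with probability at most $2e^{-Nt^2}$.

Identify functions that agree on $\Sh$.
For $u=2^jt$ with $0\le j\le\lceil\log_2(1/t)\rceil$, the set $\cF_u=\{f\in\cF:\|f\|_P\le u\}$ is the unit ball of a norm on a space of dimension at most $n+1$.
Put $\delta=\xi^2/130$, and choose a $\delta$-net of $\cF_u$ in this norm with at most $(3/\delta)^{n+1}$ points.
By a union bound, it suffices to show that $\Delta\le(1+\xi)t$ whenever \eqref{eq:point} holds at all points of all these nets.

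Let $q(f)=\|f\|_{P_N}^2-\|f\|_P^2$ and $q_u=\sup_{\cF_u}|q|$.
At the net points, $|q|\le t(2u+t)\le3tu$.
By polarization, the symmetric bilinear form of $q$ is bounded by $2q_u$ on $\cF_u\times\cF_u$.
Evaluating it at $(f-g,f+g)$ gives $|q(f)-q(g)|\le4\delta q_u$ for $f\in\cF_u$ and its nearest net point $g$.
It follows that $q_u\le6tu$ and $|q(f)-q(g)|\le24\delta tu$.

Given $f\in\cF$, let $p=\|f\|_P$, and take the smallest $u\ge p$ in the list, so that $u\le2p+t$.
The nearest net point $g$ has $p'=\|g\|_P$ with $|p-p'|\le\delta u$, and
\[
(p'-t)_+^2-p'^2\le q(g)\le(p'+t)^2-p'^2 .
\]
Both bounds are $2t$-Lipschitz in $p'\ge0$. Therefore
\[
(p-t)_+^2-\epsilon\le\|f\|_{P_N}^2\le(p+t)^2+\epsilon,\qquad\epsilon:=26\delta t(2p+t).
\]
The upper bound gives $\|f\|_{P_N}\le p+(1+26\delta)t\le p+(1+\xi)t$.
The inequality $\|f\|_{P_N}\ge p-(1+\xi)t$ is trivial unless $p>(1+\xi)t$.
In that case it follows from $\|f\|_{P_N}\ge p-t-\epsilon/(p-t)$ and $\epsilon/(p-t)\le26\delta(2+3/\xi)t\le\xi t$.
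\end{proof}

\paragraph{Upper bound.}
Put $\rho_0=\sqrt{2\ln N/N}$, $\zeta=\eta\rho_0/2$, and $s_0=k\eta/12$.
All asymptotic estimates in this part depend only on $n$, $\alpha$, and $\eta$.
Let $\mathcal E$ be the event that
\[
2\Delta\le(1+\eta/4)\rho_0
\quad\text{and}\quad
\sup\big\{|(\hat\bmu-\bmu_P)\T\bx|:\ r(\bx)\le1,\ \sigma_P(\bx)\le s_0\big\}\le3s_0\rho_0 .
\]
For the first condition, apply Lemma~\ref{lem:net} with $t^2=\theta\ln N/N$, where $\theta>1/2$ and $\xi$ are fixed so that $(1+\xi)\sqrt{2\theta}\le1+\eta/4$.
It fails with probability $o(N^{-1/2})$.

For the second condition, the set of $\bx$ is the unit ball of a norm modulo the kernel of $r$, so it has a $1/2$-net of at most $5^n$ points.
By Bernstein's inequality, at each net point the error is at most $s_0\rho_0+\rho_0^2/3$, except with probability $2/N$.
The supremum is at most twice the maximum over the net.
Hence $\Pr(\mathcal E^c)=o(N^{-1/2})$.

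Let $Y=(\lambda\Delta-\rho_0)_+$.
Since $\Gamma_N$ is bounded by Proposition~\ref{prop:gamma}(a) and $\sqrt N\rho_0\to\infty$, Lemma~\ref{lem:tail} gives $\E Y=o(N^{-1/2})$.

Suppose that $\mathcal E$ occurs and that $(\bx,b)$ satisfies \eqref{eq:soc}.
If $r(\bx)=0$, then $W_P(\bx,b)=0$.
Otherwise scale so that $r(\bx)=1$, and write $\sigma=\sigma_P(\bx)\le1$.
If $\sigma\le s_0$, the two conditions of $\mathcal E$ and the first inequality of Lemma~\ref{lem:plugin} give
\[
(b-\bmu_P\T\bx)/k\ge\sigma+\zeta\ge\sigma(1+\zeta).
\]
If $\sigma>s_0$, the second inequality of Lemma~\ref{lem:plugin} gives
\[
(b-\bmu_P\T\bx)/k\ge\sigma+\zeta-Y\ge\sigma(1+\zeta-Y/s_0).
\]
So $\sup_{\cD}W_P\le w(\zeta-Y/s_0)$ on $\mathcal E$.
The function $w$ is Lipschitz, with $w(0)=\alpha$ and $w'(0)=-2\alpha(1-\alpha)$. Consequently,
\[
\E_P\sup_{\cD}W_P\le w(\zeta)+o(N^{-1/2})=\alpha-\big(2\alpha(1-\alpha)+o(1)\big)\zeta,
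\]
which is below $\alpha$ for large $N$.
Finally, $G_P\le(1+\eta)\rho_0+\lambda\Delta$ by Lemma~\ref{lem:plugin}, and $\E\Delta=O(N^{-1/2})$.
As $\eta$ is arbitrary, $\limsup R_N/\rho_0\le1$.

\paragraph{Lower bound.}
Fix $\bx$ with $r(\bx)=1$, and let $\ba^*$ maximize $\ba\T\bx$ over $\Sh$.
By convexity, there is a point $\ba^0$ in the relative interior of $\Sh$ for which $\ell=(\ba^*-\ba^0)\T\bx$ is as close to $2$ as we wish.
Since $\Sh$ has dimension at least two, there is $\bu\ne\mathbf 0$ with $\bu\perp\bx$ and $\ba^0\pm\bu\in\Sh$.
Let $P$ be uniform on these two points. Then $\sigma_P(\bx)=0$ and $s_P>0$.

Fix $\theta\in(0,1/2)$, and let $p=\theta\ln N/N$, so that $(1-p)^N\sim N^{-\theta}$.
If a safe method has $R\le\ell\sqrt{p(1-p)}$, then \eqref{eq:atom} gives
\[
1-\frac{R}{\ell\sqrt{p(1-p)}}=O\big(N^{\theta-1/2}\sqrt{\ln N}\big)=o(1).
\]
Thus $\liminf R_N\sqrt{N/\ln N}\ge\ell\sqrt\theta$.
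Let $\ell\to2$ and $\theta\to1/2$. \qed

\section{Proof of Proposition \ref{prop:gamma}}\label{app:gamma}

We use two facts about a standard Gaussian vector $\mathbf g$.
A $\Lambda$-Lipschitz function $Y$ of $\mathbf g$ satisfies $\E e^{\theta(Y-\E Y)}\le e^{\theta^2\Lambda^2/2}$ \cite[Theorem 5.5]{BLM}.
Also, of two centered Gaussian processes, one with smaller $L_2$ increments has no larger expected supremum (the Sudakov--Fernique inequality \cite[Theorem 7.2.11]{Ver}).

\paragraph{Reduction.}
For points $\ba_1,\dots,\ba_M\in\Sh$ and weights $\omega_i\ge0$, write $f_i=f(\ba_i)$ and
\[
\|f\|_\omega^2=\sum_i\omega_if_i^2,\qquad X_f=\sum_i\sqrt{\omega_i}\,g_if_i^2,\qquad H=\E\sup_{f\in\cF}\frac{|X_f|}{\|f\|_\omega}.
\]
Split the numerator in \eqref{eq:gamma} into its two sums, and replace the signs by Gaussians using Jensen's inequality and $\E|g_i|=\sqrt{2/\pi}$.
This gives $\Gamma_N\le\sqrt{2\pi}\sup H$, with the supremum over $N$ points of unit weight.

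The value $H$ depends on the measure $\sum_i\omega_i\delta_{\ba_i}$ only through its moments of degree at most four.
There are $\binom{n+4}4\le(n+1)^4$ such moments.
By Carath\'eodory's theorem for cones, it suffices to bound $H$ for $\min\{N,(n+1)^4\}$ points with arbitrary weights.

\paragraph{Part (a).}
The linear forms in $U$ have norm at most one, so $\Gamma_N\le\sqrt N$.
For the other bound, add zero weights so that $M=(n+1)^4$.
The functions with $\sum_i\omega_if_i^4\le\|f\|_\omega^2/M$ contribute at most $\E\|\mathbf g\|_2/\sqrt M\le1$ to $H$.

For any other $f\in\cF$, some $i$ has $\omega_if_i^4>\|f\|_\omega^2/M^2$.
Since $\omega_if_i^4\le\min\{\omega_i,\|f\|_\omega^4/\omega_i\}$, this implies $\sqrt{\omega_i}/M<\|f\|_\omega<M\sqrt{\omega_i}$.
So $\|f\|_\omega$ lies in one of at most $M\lceil2\log_2M\rceil\le M^2$ fixed intervals $(t/2,t]$.

For each such $t$ and each sign, $t^{-1}\sup\{\pm X_f:f\in\cF,\ \|f\|_\omega\le t\}$ is $1$-Lipschitz in $\mathbf g$.
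Its mean is at most $2\sqrt{n+1}$, by comparison with the process $2\sum_i\sqrt{\omega_i}g_if_i$, whose coefficient vectors lie in a space of dimension at most $n+1$.
Taking the maximum of these $2M^2$ variables gives
\[
H\le1+2\Big(2\sqrt{n+1}+\sqrt{2\ln(2M^2)}\Big)\le11\sqrt{n+1},
\]
and $11\sqrt{2\pi}<28$.

\paragraph{Part (b).}
By affine invariance, assume that $\Sh$ is the unit ball or $[-1,1]^n$.
Write $f(\ba)=\mathbf f\T\bz$ with $\bz=(\ba,1)$.
Then $\|\mathbf f\|_2\le1$ for the ball and $\|\mathbf f\|_1\le1$ for the box.
On $\R^{n+1}$, let $\Phi(\bu)=1+\|\bu\|_2^2/4$ for the ball, and $\Phi(\bu)=\ln\sum_j2\cosh u_j$ for the box.
In both cases, for $f\in\cF$, $\ba\in\Sh$, and $t\in\R$,
\begin{equation}\label{eq:pot}
\Phi(\mathbf 0)=\Theta\ge1,\qquad\Phi(\bu)\ge\mathbf f\T\bu,\qquad\Phi(\bu+t\bz)\le\Phi(\bu)+t\,\nabla\Phi(\bu)\T\bz+t^2/2 .
\end{equation}
For the box, the last inequality is Hoeffding's lemma.
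Applying \eqref{eq:pot} term by term gives $\E\Phi(\theta\sum_ic_ig_i\bz_i)\le\Theta+\theta^2\|\mathbf c\|_2^2/2$.
Optimizing over $\theta>0$, we obtain
\begin{equation}\label{eq:width}
\E\sup_{f\in\cF}\sum_ic_ig_if_i\le\sqrt{2\Theta}\,\|\mathbf c\|_2 .
\end{equation}
Put $M=\min\{N,(n+1)^4\}$, $L=\ln(e+M/\Theta)$, and $\eta_j=2^{-j}$.
Let $J$ be the least positive integer with $4^J\ge M/\Theta$, so that $J\le2L$.

\emph{Descent.}
Given $f\in\cF$, start from $\bu=\mathbf 0$ and run stages $j=1,\dots,J$.
Write $p_i=\nabla\Phi(\bu)\T\bz_i$.
In stage $j$, as long as some $i$ has $|f_i-p_i|>\eta_j$, take the first such $i$ and add $\eta_j\operatorname{sign}(f_i-p_i)\bz_i$ to $\bu$.
By \eqref{eq:pot}, each step lowers the nonnegative quantity $\Phi(\bu)-\mathbf f\T\bu$ by at least $\eta_j^2/2$.
The numbers $m_j$ of steps in the stages therefore satisfy
\begin{equation}\label{eq:budget}
\sum_jm_j\eta_j^2\le2\Theta .
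\end{equation}

Let $p_i^j$ be the value of $p_i$ after stage $j$, so that $|f_i-p_i^j|\le\eta_j$.
Let $I_j$ be the set of $i$ for which $j$ is the first stage with $|p_i^j|>2\eta_j$.
For $i\in I_j$, put $c_i=|p_i^j|+\eta_j$. Then
\begin{equation}\label{eq:level}
\eta_j<|f_i|\le6\eta_j,\qquad|f_i|\le c_i\le3|f_i| .
\end{equation}
The indices in no $I_j$ have $|f_i|\le3\eta_J$, so they contribute at most $3\eta_J\E\|\mathbf g\|_2\le3\sqrt\Theta$ to $H$.

\emph{Counting.}
The \emph{record} of $f$ of length $j$ is the list $B$ of the $j$ multisets of signed indices used in stages $1,\dots,j$.
It determines $I_j$, the numbers $c_i$ on $I_j$, and $q_B:=(\sum_{i\in I_j}\omega_ic_i^2)^{1/2}$.
Give it the cost $\ell_B=L(m_1+\dots+m_j)+4j\Theta$.
Since $e^{-L}\le\Theta/(\Theta+M)$, the sum of $e^{-L\cdot\text{size}}$ over all multisets of $2M$ symbols is at most $(1+\Theta/M)^{2M}\le e^{2\Theta}$.
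Hence $\sum_Be^{-\ell_B}\le\sum_{j\ge1}e^{-2j\Theta}<1/2$.

\emph{Summation.}
For a record $B$ of length $j$, let $Y_B^\pm$ be the supremum of $\pm\sum_{i\in I_j}\sqrt{\omega_i}g_if_i^2$ over all $f\in\cF$ with this record.
Records do not depend on $\mathbf g$.
By \eqref{eq:level}, $Y_B^\pm$ is $6\eta_jq_B$-Lipschitz.
Comparison with $2\sum_{i\in I_j}\sqrt{\omega_i}c_ig_if_i$ and \eqref{eq:width} give $\E Y_B^\pm\le2\sqrt{2\Theta}\,q_B$.
So, with probability at least $1-e^{-t^2/2}$, all records satisfy
\[
Y_B^\pm\le q_B\Big(2\sqrt{2\Theta}+6\eta_j\sqrt{2\ell_B+t^2}\Big).
\]
Let $B_1,\dots,B_J$ be the records of one function $f$.
The sets $I_j$ are disjoint, so $\sum_jq_{B_j}^2\le9\|f\|_\omega^2$.
By \eqref{eq:budget}, $\sum_j\eta_j^2\ell_{B_j}\le\frac83\Theta L+\frac{16}9\Theta\le\frac92\Theta L$.
On the event above, the Cauchy--Schwarz inequality gives, for all $f\in\cF$ at once,
\[
\sum_j\max_\pm Y_{B_j}^\pm\le3\|f\|_\omega\Big(2\sqrt{2\Theta J}+6\sqrt{9\Theta L+t^2/3}\Big)\le\|f\|_\omega\big(66\sqrt{\Theta L}+6\sqrt3\,t\big).
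\]
Integrating over $t$ and adding the remaining indices, we get $H\le66\sqrt{\Theta L}+14+3\sqrt\Theta\le83\sqrt{\Theta L}$.
Finally, $83\sqrt{2\pi}<210$. \qed

\section{Proof of Corollary \ref{cor:supports}}\label{app:supports}

The upper bounds follow from Theorem~\ref{thm:order} and Proposition~\ref{prop:gamma}.
For the box, note that both $\ln(e+n/\ln n)$ and $\ln(e+(n+1)^4/\ln n)$ are of order $\ln n$.
Theorem~\ref{thm:order} also gives $NR_N^2\ge c\ln N$ in all three cases.
This settles the ellipsoid, and the box for $n\le3$.

\paragraph{Simplex.}
Functions in $\cF$ take arbitrary values in $[-1,1]$ at the $n+1$ vertices.
Let every $\ba_i'$ be one vertex, at which we set $f=0$.
Spread the $\ba_i$ evenly over $m=\min\{n,N\}$ other vertices, so that each is used at least $N/(2m)$ times.
At each of these, set $f=1$ if the corresponding signs have a positive sum, and $f=0$ otherwise.
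Khintchine's inequality $\E|\varepsilon_1+\dots+\varepsilon_q|\ge\sqrt{q/2}$ gives $\Gamma_N\ge\sqrt m/4$, and Theorem~\ref{thm:order} applies.

\paragraph{Box.}
We use the family of subspaces with which \cite{BLLMR} proved a lower bound for subsampled Hadamard matrices.
By affine invariance, let $\Sh=[-1,1]^n$, and put $m=\lfloor\log_2n\rfloor\ge2$.
For $t\in\mathbb F_2^m$, let $\bz_t\in\Sh$ have coordinates $(-1)^{t\cdot\xi}$ for $\xi\in\mathbb F_2^m$, padded with zeros.
Fix an integer $1\le j\le m/2$.
There are at least $2^{j(m-j)}\ge2^{jm/2}$ subspaces $V$ of codimension $j$.
The vector $\bx_V=2^{-j}\mathbf 1_{V^\perp}$ satisfies $r(\bx_V)=1$ and $\bz_t\T\bx_V=\mathbf 1_V(t)$.

Put $p=\min\{2^{-j-1},jm/(12N)\}$.
Let $P_0$ return $\pm\bz_t$, with $t$ and the sign uniform, with probability $2^jp\le1/2$, and $\mathbf 0$ otherwise.
Obtain $P_V$ by moving to $\mathbf 0$ the mass $p$ of the points with $t\in V$.
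Then $P_V\le(1+2p)P_0$.
For $V'\ne V$, at least half of $V$ lies outside $V'$.
Hence $\sigma_{P_{V'}}(\bx_V)^2\ge p/2$, whereas $\sigma_{P_V}(\bx_V)=0$.

Draw $V$ uniformly, draw $N$ samples from $P_V$, and draw $V'$ from the posterior distribution of $V$ given the samples.
Then $P_V$ and $P_{V'}$ share a sample.
Since $P_V^N\le e^{2Np}P_0^N$ and the posterior probabilities sum to one,
\[
\Pr(V'=V)\le e^{2Np}\,2^{-jm/2}\le\big(e^{1/6}/\sqrt2\big)^{jm}<3/4 .
\]
By \eqref{eq:share}, $10R_N\ge\frac14\sqrt{p/2}$.

If $N<4m$, take $j=1$, which gives $p\ge1/48$.
Otherwise take $j=\lfloor\frac12\min\{m,\log_2(N/m)\}\rfloor\ge1$.
Then $j2^j\le N/m$, so $p=jm/(12N)$.
Here $m$ is of order $\ln n$, and $j$ is at least a constant times $\ln(e+\min\{n,N\}/\ln n)$.
This gives the stated lower bound. \qed

\end{document}
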